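# A Short Proof of the Equivalence of SGD and Homogenized SGD in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paquette, Paquette, Adlam and Pennington showed that, on high-dimensional least squares problems, the risks of multi-pass stochastic gradient descent (SGD) track those of a diffusion called homogenized SGD, and that both follow a Volterra equation. We give a short, self-contained proof. The analysis of SGD rests on one moment inequality, which follows from the binomial theorem and is applied three times. It needs no Poisson embedding, stopping time, net of test functions or exponential martingale inequality. The proof also removes the off-diagonal resolvent hypothesis and gives the optimal error exponent. The printed statement needs corrections to its exponent and its initialization hypothesis, and we show that both are forced.

## 1 Introduction

When the number of samples is large, the risk curve of a single run of SGD can be nearly deterministic, even at a step size of order one. For least squares with orthogonally invariant data, Paquette, Lee, Pedregosa and Paquette [3] identified this curve as the solution of a Volterra equation. The same equation governs homogenized SGD (HSGD), a diffusion introduced in [4, 5]. The main theorem of Paquette, Paquette, Adlam and Pennington [1, Theorem 1] states that SGD and HSGD have asymptotically equal empirical and population risks on deterministic, quasi-random data.

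That theorem is proved in the companion paper [2]. The argument embeds SGD in continuous time with a Poisson clock and closes the dynamics on a family of quadratics indexed by resolvents. It then bounds stopped martingales uniformly over this family, which requires entrywise control of the residual. The passage from HSGD to the Volterra equation is a separate argument [1, Theorem 2].

The later proofs that we know treat other settings. Collins-Woodfin and Paquette [6] use resolvent statistics for one-pass SGD, under concentration hypotheses that the empirical distribution of a dataset does not satisfy. Fan and Wang [7] obtain a mean-field limit for multi-pass SGD in multi-index models, combining moment bounds with a leave-one-out analysis. Their result is asymptotic and concerns isotropic data with independent entries in proportional dimensions. Nishiyama and Imaizumi [8] treat the corresponding diffusion.

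Our proof starts from the observation that the largest $p$-th moment of a residual entry satisfies a closed linear inequality. Gronwall's lemma then shows that the residual of SGD is spread out whenever that of gradient flow is. After this, the Volterra equation follows from a Taylor expansion.

### 1.1 Contributions

1. We prove the equivalence of SGD and HSGD together with their common Volterra limit (Theorem 1). The whole proof consists of Lemma 1, Appendices A and B, and Markov's inequality.
2. We obtain it from a moment bound that holds for all bounded data, with no relation between the sample size and the dimension (Theorem 2).
3. We show that the exponent is optimal and that the required spreading of the gradient flow residual is necessary (Appendix C).

## 2 Preliminaries and background

**Problem setting.** Let $A\in\mathbb R^{n\times d}$ have rows $a_i^T$, let $b\in\mathbb R^n$ and $\delta\ge0$, and put
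$$H=A^TA,\qquad \mathcal L(x)=\tfrac12\|Ax-b\|^2,\qquad f(x)=\mathcal L(x)+\tfrac\delta2\|x\|^2 .$$
The population risk $\mathcal R$ is a polynomial of degree at most two. With $t_k=k/n$ and $\gamma_k=\gamma(t_k)$, SGD is the recursion
$$x_{k+1}=\Big(1-\frac{\gamma_k\delta}{n}\Big)x_k-\gamma_k\,r_k(i_k)\,a_{i_k},\qquad r_k=Ax_k-b, \tag{1}$$
where the $i_k$ are independent and uniform on $\{1,\dots,n\}$. We regard $A,b,x_0,\mathcal R$ as deterministic, conditioning on them if they are random.

We write $\|\cdot\|$ for the Euclidean or operator norm. A vector $g\in\mathbb R^n$ has entries $g(i)$ and average $\langle g\rangle=\frac1n\sum_i g(i)$. Products of such vectors, and sums of a vector and a scalar, are taken entrywise.

**Homogenized SGD and gradient flow.** HSGD is the solution of
$$dX_t=-\gamma(t)\nabla f(X_t)\,dt+\sigma_t\,dB_t,\qquad \sigma_t=\gamma(t)\sqrt{\tfrac2n\mathcal L(X_t)H},\qquad X_0=x_0, \tag{2}$$
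where $B$ is a standard Brownian motion in $\mathbb R^d$. The coefficients are globally Lipschitz in $X_t$, so there is a unique strong solution. (The defining display in [1] has $\nabla\mathcal L$ in the drift. Its Volterra equations, and the definition in [2], use $\nabla f$.)

Let $\varphi_{t,s}(x)$ be the value at time $t$ of the solution of $\dot y=-\gamma\nabla f(y)$ that starts from $x$ at time $s$. Put $\bar x_t=\varphi_{t,0}(x_0)$. The map $\varphi_{t,s}$ is affine, with linear part
$$\Phi_{t,s}=\exp\Big(-(H+\delta I)\int_s^t\gamma\Big).$$
For a quadratic $q$, define
$$h^q_{t,s}(i)=a_i^T\Phi_{t,s}(\nabla^2q)\Phi_{t,s}a_i,\qquad 
K_q(t,s)=\gamma(s)^2\langle h^q_{t,s}\rangle=\frac{\gamma(s)^2}{n}\operatorname{tr}\big(H(\nabla^2q)\Phi_{t,s}^2\big). \tag{3}$$

**Assumptions.** We separate the bounds on norms from the quasi-random conditions.

**Assumption 1 (Normalization).** The quantities $\|A\|$, $\|b\|$, $\|x_0\|$, $\delta$, $\|\nabla^2\mathcal R\|$ and $\|\nabla\mathcal R(0)\|$ are at most a constant $C_0$. The schedule $\gamma:[0,\infty)\to[0,\infty)$ is fixed and locally Lipschitz.

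**Assumption 2 (Quasi-randomness).** Let $\mathcal C$ be the contour at distance $1/2$ from $[0,1+\|A\|^2]$. Put $G(z)=(zI-AA^T)^{-1}$, $\widetilde G(z)=(zI-H)^{-1}$ and
$$M(z,w)=A\big(\widetilde G(z)(\nabla^2\mathcal R)\widetilde G(w)+\widetilde G(w)(\nabla^2\mathcal R)\widetilde G(z)\big)A^T .$$
There are constants $\theta\in(0,\frac12)$ and $\beta>0$ such that, for all $z,w\in\mathcal C$ and $i\le n$:

- (a) $|e_i^TG(z)b|\le n^{\theta-1/2}$;
- (b) $|G(z)_{ii}-\frac1n\operatorname{tr}G(z)|\le n^{\theta-1/2}$;
- (c) $|a_i^T\widetilde G(z)x_0|\le n^{\theta-1/2}$;
- (d) $|M(z,w)_{ii}-\frac1n\operatorname{tr}M(z,w)|\le\|\nabla^2\mathcal R\|\,n^{-\beta}$.

**A moment inequality.** For $g\in\mathbb R^n$, define the norm
$$\|g\|_*=\Big|\sum_i g(i)\Big|+\|g\|,\qquad\text{so that}\qquad \|g\|_*\le2\|g\|_1 .$$
The next lemma is an inequality of Burkholder–Rosenthal type [9]. For uniform sampling it has a direct proof.

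**Lemma 1.** *Let $p\ge2$ be even and $m\le nT$. Suppose that $Z_0$ is deterministic and $Z_{k+1}=Z_k+g_k(i_k)$, where $g_k\in\mathbb R^n$ is a function of $i_0,\dots,i_{k-1}$. Then*
$$\mathbb E Z_m^p\le e^{2^pT}\Big(Z_0^p+\frac{2^p}{n}\sum_{k<m}\mathbb E\|g_k\|_*^p\Big).$$

*Proof.* We have $|\sum_i g(i)^j|\le\|g\|_*^j$ for all $j\ge1$. For $j\geq2$ this holds because $\|g\|_j\le\|g\|_2$. Hence, for real $z$, the binomial theorem gives
$$\frac1n\sum_i\big(z+g(i)\big)^p\le z^p+\frac1n\big(|z|+\|g\|_*\big)^p\le\Big(1+\frac{2^p}n\Big)z^p+\frac{2^p}n\|g\|_*^p .$$
Set $z=Z_k$ and $g=g_k$, take expectations, and iterate. ∎

## 3 Main results

The limiting risks are those of [1].

> **Volterra dynamics.**
> $$\Psi_t=\mathcal L(\bar x_t)+\int_0^tK_{\mathcal L}(t,s)\Psi_s\,ds,\qquad 
> \Omega_t=\mathcal R(\bar x_t)+\int_0^tK_{\mathcal R}(t,s)\Psi_s\,ds. \tag{4}$$

**Theorem 1 (Equivalence of SGD and HSGD).** *Let Assumptions 1 and 2 hold, and put $\alpha=\min\{\frac12-\theta,\beta\}$. For all $\kappa\in(0,\alpha)$ and $T,D>0$ there is a constant $C$, independent of $n$ and $d$, such that under any coupling of the two processes*
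$$\Pr\Big[\sup_{0\le t\le T}\big\|(\mathcal L,\mathcal R)(x_{\lfloor nt\rfloor})-(\mathcal L,\mathcal R)(X_t)\big\|>n^{-\kappa}\Big]\le Cn^{-D}. \tag{5}$$
*The same holds with either pair replaced by $(\Psi_t,\Omega_t)$.*

*In particular, if $d^{\varepsilon_0}\le n\le d^{1/\varepsilon_0}$ and $0<\varepsilon<2\alpha\varepsilon_0$, then each of these suprema exceeds $d^{-\varepsilon/2}$ with probability at most $Cd^{-D}$.*

Quasi-randomness enters only through the deterministic quantity
$$\eta=n^{-1/2}+\sup_{t\le T}\|A\bar x_t-b\|_\infty+\max_{q\in\{\mathcal L,\mathcal R\}}\ \sup_{s\le t\le T}\big\|h^q_{t,s}-\langle h^q_{t,s}\rangle\big\|_\infty . \tag{6}$$

**Theorem 2 (Moment bounds around the Volterra dynamics).** *Under Assumption 1 alone, for every even $p\geq2$ there is $C=C(C_0,\gamma,T,p)$ such that*
$$\mathbb E\sup_{t\le T}\big\|(\mathcal L,\mathcal R)(x_{\lfloor nt\rfloor})-(\Psi_t,\Omega_t)\big\|^p\le Cn^2\eta^p,$$
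$$\mathbb E\sup_{t\le T}\big\|(\mathcal L,\mathcal R)(X_t)-(\Psi_t,\Omega_t)\big\|^p\le Cn^{1-p/2}.$$

Theorem 2 is proved in Appendix B.

*Proof of Theorem 1.* Cauchy's formula gives $\eta\le Cn^{-\alpha}$ (Lemma 2, Appendix A). By Theorem 2 and Markov's inequality, each probability in question is at most $Cn^{2-p(\alpha-\kappa)}$. Take $p$ large. For the last assertion, use $\kappa=\varepsilon/(2\varepsilon_0)$ and replace $D$ by $D/\varepsilon_0$. ∎

### 3.1 Relation to the printed statement

We refer throughout to the June 2022 arXiv version of [1]. Assumption 1 and conditions (a), (b), (d) follow from its hypotheses. It also assumes $|G(z)_{ij}|\le n^{\theta-1/2}$ for $i\ne j$, which we do not need. Two points in its statement require correction.

**The exponent.** In [1], one letter $\varepsilon$ appears both in $d^\varepsilon\le n\le d^{1/\varepsilon}$ and in the error $d^{-\varepsilon/2}$. The first condition survives when $\varepsilon$ decreases, and Theorem 1 gives the printed inequality for all sufficiently small $\varepsilon$. It cannot hold for every admissible $\varepsilon$, because (5) can fail for any $\kappa>\alpha$ (Example 2).

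**The initialization.** The condition printed in [1] has the coordinate vectors of $\mathbb R^d$ where (c) has the rows $a_i$. With that condition the theorem is false (Example 1). Condition (c) covers $x_0=0$ and the centered subgaussian initializations used in the applications of [1] (Appendix A).

For any other $x_0$, Theorem 2 still gives the equivalence whenever the middle term of (6) is polynomially small. For rows of unit length and a positive learning rate, this is also necessary for the equivalence to hold for all admissible risks (Proposition 1).

### 3.2 Sources of the simplification

We follow the single statistic $q\circ\varphi_{t,s}$ in place of a family of resolvent statistics. This is variation of constants, which [1] uses for HSGD. The resulting telescoping sum is familiar from weak error analysis [10]. We also retain two ideas from [2, 3]: small residual entries make the fluctuations small, and the Volterra equation is stable under perturbation.

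The main saving is in the bound on the residual. We estimate $\max_i\mathbb E\,r_k(i)^p$, with the maximum outside the expectation. The noise entering one entry is controlled by a weighted sum of the squares of all entries, and the weights are deterministic with bounded total mass. Jensen's inequality therefore closes the estimate. The weights need not be small, which is why the off-diagonal hypothesis disappears. Since the estimate is unconditional, no stopping argument is needed when it is used.

## 4 Conclusion

The equivalence of SGD and HSGD follows from applying Lemma 1 to the squared norm, to one residual entry, and to the risk. Beyond boundedness, it needs two properties of the data: the gradient flow residual is spread out, and the curvatures $h^q_{t,s}(i)$ are nearly equal across samples. As in [1], the number of epochs is fixed. We have not addressed bounds that are uniform in $T$.

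## References

[1] C. Paquette, E. Paquette, B. Adlam, J. Pennington. Implicit regularization or implicit conditioning? Exact risk trajectories of SGD in high dimensions. NeurIPS 2022. arXiv:2206.07252.

[2] C. Paquette, E. Paquette, B. Adlam, J. Pennington. Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. *Math. Program.*, doi:10.1007/s10107-024-02171-3. arXiv:2205.07069.

[3] C. Paquette, K. Lee, F. Pedregosa, E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. COLT 2021. arXiv:2102.04396.

[4] C. Paquette, E. Paquette. Dynamics of stochastic momentum methods on large-scale, quadratic models. NeurIPS 2021. arXiv:2106.03696.

[5] T. Mori, L. Ziyin, K. Liu, M. Ueda. Power-law escape rate of SGD. ICML 2022.

[6] E. Collins-Woodfin, E. Paquette. High-dimensional limit of one-pass SGD on least squares. *Electron. Commun. Probab.* 29 (2024), no. 3.

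[7] Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.

[8] S. Nishiyama, M. Imaizumi. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320.

[9] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1 (1973), 19–42.

[10] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8 (1990), 483–509.

[11] X. Mao. *Stochastic Differential Equations and Applications*, 2nd ed. Horwood, 2007.

---

# Supplementary material

1. Appendix A bounds $\eta$ under the quasi-random assumptions.
2. Appendix B proves Theorem 2.
3. Appendix C justifies the corrections in Section 3.1. The proofs of Theorems 1 and 2 do not use it.

## A Consequences of the quasi-random assumptions

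**Lemma 2.** *Under Assumptions 1 and 2, $\eta\le Cn^{-\alpha}$.*

*Proof.* The contour $\mathcal C$ has bounded length. The scalar factors in the integrals below are bounded on it, uniformly for $0\le u\le\int_0^T\gamma$.

We have $e^{-uAA^T}=\frac1{2\pi\mathrm i}\oint e^{-uz}G(z)\,dz$ and $G(z)A=A\widetilde G(z)$. So (a) and (c) give
$$\|e^{-uAA^T}b\|_\infty+\|e^{-uAA^T}Ax_0\|_\infty\le Cn^{\theta-1/2}.$$
In the time variable $u=\int_0^t\gamma$, the gradient flow residual solves $\dot r=-(AA^T+\delta I)r-\delta b$. Hence
$$A\bar x_t-b=e^{-u(AA^T+\delta I)}(Ax_0-b)-\delta\int_0^ue^{-u'(AA^T+\delta I)}b\,du',$$
which bounds the middle term of (6).

Now let $u=\int_s^t\gamma$. The vectors $h^{\mathcal L}_{t,s}$ and $h^{\mathcal R}_{t,s}$ are, respectively, the diagonals of
$$\frac1{2\pi\mathrm i}\oint z^2e^{-2u(z+\delta)}G(z)\,dz
\qquad\text{and}\qquad
\frac1{2(2\pi\mathrm i)^2}\oint\!\!\oint e^{-u(z+w+2\delta)}M(z,w)\,dz\,dw .$$
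Thus (b) and (d) bound the last term of (6). ∎

**Random initializations.** Suppose that $x_0$ is independent of the data and has independent centered coordinates of subgaussian norm $O(n^{\theta_0-1/2})$. Since $\|\widetilde G(z)a_i\|\le2\|A\|$, the variable $a_i^T\widetilde G(z)x_0$ has subgaussian norm of the same order. On $\{\|x_0\|\le C_0\}$ it is also uniformly Lipschitz in $z\in\mathcal C$. Take a union bound over $i$ and over $n$ equally spaced points of $\mathcal C$. For each $\theta>\theta_0$ and $D>0$, the probability that $\|x_0\|\le C_0$ and (c) fails is then $O(n^{-D})$.

## B Concentration around the Volterra dynamics

We prove Theorem 2. Constants, including those in $O(\cdot)$, are deterministic and depend only on $C_0,\gamma,T,p$. Each estimate is proved for every even $p\geq2$, and all times lie in $[0,T]$. Put $V(x)=1+\|x\|^2$ and $V_k=V(x_k)$.

Every quadratic $q$ below satisfies $\|\nabla^2q\|+\|\nabla q(0)\|\le C$. Given a terminal time $t$, set
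$$q_s=q\circ\varphi_{t,s},\qquad 0\le s\le t .$$
Then $q_t=q$, $q_0(x_0)=q(\bar x_t)$ and $\nabla^2q_s=\Phi_{t,s}(\nabla^2q)\Phi_{t,s}$. Since $\|\Phi_{t,s}\|\le1$ and $\|\varphi_{t,s}(0)\|\le C$, we have $\|\nabla^2q_s\|\le C$ and $\|\nabla q_s(x)\|^2\le CV(x)$.

By (3) and $\|a_i\|\le\|A\|$, the kernel $K_q$ is bounded and Lipschitz. The function $t\mapsto q(\bar x_t)$ is also Lipschitz. Gronwall's lemma shows that $\Psi$ is bounded, and (4) then shows that $\Psi$ and $\Omega$ are Lipschitz.

For a path $Y$, define its defect in the Volterra equation by
$$\mathcal E_q(t)=q(Y_t)-q(\bar x_t)-\int_0^tK_q(t,s)\mathcal L(Y_s)\,ds .$$
We will show that the defect is small for both processes. When considering step $k$ of SGD, we abbreviate $r=r_k$ and $y=(1-\gamma_k\delta/n)x_k$.

*Step 1. Moments of the norm.* By (1), $V_{k+1}=V_k+g_k(i_k)$ with
$$g_k(i)=\big(\|y\|^2-\|x_k\|^2\big)-2\gamma_k\,r(i)\,(Ay)(i)+\gamma_k^2\,r(i)^2\|a_i\|^2 .$$
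The first term is $O(V_k/n)$, and $\|r\|^2+\|Ay\|^2\le CV_k$. Hence $\|g_k\|_1\le CV_k$ by Cauchy–Schwarz. Lemma 1 gives $\mathbb EV_m^p\le C+\frac Cn\sum_{k<m}\mathbb EV_k^p$, and the discrete Gronwall lemma yields
$$\max_{k\le nT}\mathbb EV_k^p\le C. \tag{7}$$

*Step 2. Expansion of one step.* Fix $t=t_m$ and $k<m$. Put
$$v=A\nabla q_{t_{k+1}}(y),\qquad h=h^q_{t,t_{k+1}},$$
so that $\|v\|^2\le CV_k$ and $\|h\|_\infty\le C$. Since $q_{t_{k+1}}$ is quadratic, (1) gives exactly
$$q_{t_{k+1}}(x_{k+1})=q_{t_{k+1}}(y)-\gamma_k(rv)(i_k)+\tfrac12\gamma_k^2(r^2h)(i_k).$$
Since $\gamma$ is Lipschitz, Euler's approximation of the flow gives
$$\varphi_{t_{k+1},t_k}(x_k)=y-\frac{\gamma_k}nA^Tr+O\big(V_k^{1/2}/n^2\big).$$
Using $q_{t_k}=q_{t_{k+1}}\circ\varphi_{t_{k+1},t_k}$, we obtain
$$q_{t_k}(x_k)=q_{t_{k+1}}(y)-\gamma_k\langle rv\rangle+O(V_k/n^2).$$
Subtracting,
$$q_{t_{k+1}}(x_{k+1})-q_{t_k}(x_k)=\Big(-\gamma_k\big(rv-\langle rv\rangle\big)+\tfrac12\gamma_k^2\,r^2h\Big)(i_k)+O(V_k/n^2). \tag{8}$$
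Here $r$, $v$ and the error term depend only on $i_0,\dots,i_{k-1}$. The vector $rv-\langle rv\rangle$ has sum zero, and its Euclidean norm is at most $\|rv\|$.

*Step 3. The residual stays spread out.* Let
$$\rho_k=\max_{i\le n}\mathbb E\,r_k(i)^p .$$
Fix $\ell\le n$ and $t=t_m$. Take $q(x)=a_\ell^Tx-b_\ell$ and $Z_k=q_{t_k}(x_k)$. Then $Z_m=r_m(\ell)$, and $|Z_0|=|q(\bar x_t)|\le\eta$.

In (8) we now have $h=0$, so the increment of $Z$ is $g_k(i_k)$ with
$$\|g_k\|_*\le C\|rv\|+CV_k/n .$$
Moreover, $v=A\Phi_{t,t_{k+1}}a_\ell$ is **deterministic**, and $\|v\|\le\|A\|^2$. Jensen's inequality with weights proportional to $v(i)^2$ gives
$$\mathbb E\|rv\|^p=\mathbb E\Big(\sum_iv(i)^2r(i)^2\Big)^{p/2}\le\|v\|^{p-2}\sum_iv(i)^2\,\mathbb E\,r(i)^p\le C\rho_k .$$
Apply Lemma 1, use (7) and $1/n\le\eta$, and maximize over $\ell$. The result is
$$\rho_m\le C\eta^p+\frac Cn\sum_{k<m}\rho_k .$$
By Gronwall's lemma, $\rho_k\le C\eta^p$ for all $k\le nT$. Therefore
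$$\mathbb E\|r_k\|_\infty^p\le n\rho_k\le Cn\eta^p. \tag{9}$$

*Step 4. The defect of SGD.* Let $Y_s=x_{\lfloor ns\rfloor}$, $q\in\{\mathcal L,\mathcal R\}$ and $t=t_m$. Put
$$Z_k=q_{t_k}(x_k)-q_0(x_0)-\int_0^{t_k}K_q(t,s)\mathcal L(Y_s)\,ds,$$
so that $Z_0=0$ and $Z_m=\mathcal E_q(t)$. By (3), the integral over $[t_k,t_{k+1}]$ equals $\frac12\gamma_k^2\langle r^2\rangle\langle h\rangle+O(V_k/n^2)$. By (8), the increment of $Z$ is therefore $g_k(i_k)$ with
$$g_k=-\gamma_k\big(rv-\langle rv\rangle\big)+\tfrac12\gamma_k^2\big(r^2h-\langle r^2\rangle\langle h\rangle\big)+O(V_k/n^2),$$
where the error term is a scalar. The two parts of $\|g_k\|_*$ satisfy
$$\Big|\sum_ig_k(i)\Big|\le C\sum_ir(i)^2\,\big|h(i)-\langle h\rangle\big|+\frac{CV_k}n\le C\eta V_k,$$
$$\|g_k\|\le C\|r\|_\infty\big(\|v\|+\|r\|\big)+\frac{CV_k}{\sqrt n}\le C\big(\|r\|_\infty+\eta\big)V_k .$$
Cauchy–Schwarz, with (7) and (9) at exponent $2p$, gives $\mathbb E\|g_k\|_*^p\le Cn\eta^p$. By Lemma 1,
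$$\|\mathcal E_q(t)\|_{L^p}\le Cn^{1/p}\eta. \tag{10}$$
For $t_m\le t<t_{m+1}$ we have $Y_t=Y_{t_m}$. The Lipschitz bounds above and (7) then give $\|\mathcal E_q(t)-\mathcal E_q(t_m)\|_{L^p}\le C/n$. So (10) holds for every $t\le T$.

*Step 5. The defect of HSGD.* We use two textbook estimates, whose constants do not depend on the dimension [11, §1.7 and §2.4]. Write $\|\cdot\|_F$ for the Frobenius norm.

- If the drift $\mu$ and diffusion matrix $\sigma$ of an SDE satisfy $\|\mu(t,x)\|^2+\|\sigma(t,x)\|_F^2\le C_1V(x)$, then $\sup_{t\le T}\mathbb EV(X_t)^p\le C(C_1,T,p)V(x_0)^p$.
- For a continuous adapted matrix process $J$, the Burkholder–Davis–Gundy inequality gives
$$\mathbb E\sup_{u\le t\le w}\Big\|\int_u^tJ_s\,dB_s\Big\|^p\le C_p\,(w-u)^{p/2-1}\int_u^w\mathbb E\|J_s\|_F^p\,ds. \tag{11}$$

In (2), $\|\sigma_s\|^2\le CV(X_s)/n$ and $\sigma_s$ has rank at most $n$. Hence $\|\sigma_s\|_F^2\le CV(X_s)$, and the first estimate gives $\mathbb EV(X_s)^p\le C$.

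Let $Y=X$ and $q\in\{\mathcal L,\mathcal R\}$. The function $(s,x)\mapsto q_s(x)$ is constant along gradient flow, so $\partial_sq_s=\gamma(s)\nabla f\cdot\nabla q_s$. By (3),
$$\tfrac12\operatorname{tr}\big(\sigma_s\sigma_s^T\nabla^2q_s\big)=K_q(t,s)\mathcal L(X_s).$$
Itô's formula for $q_s(X_s)$ thus gives $\mathcal E_q(t)=\int_0^t\nabla q_s(X_s)^T\sigma_s\,dB_s$. The integrand has norm at most $CV(X_s)/\sqrt n$, so by (11)
$$\|\mathcal E_q(t)\|_{L^p}\le Cn^{-1/2}. \tag{12}$$

We also need the oscillation on $I_k=[t_k,t_{k+1})\cap[0,T]$. Let $\omega_k=\sup_{t\in I_k}\|X_t-X_{t_k}\|$. By (2) and (11), $\|\omega_k\|_{L^p}\le Cn^{-1/2}$. On $I_k$ we have $|q(X_t)-q(X_{t_k})|\le C\omega_k\big(V(X_{t_k})^{1/2}+\omega_k\big)$, so Cauchy–Schwarz gives
$$\Big\|\sup_{t\in I_k}|q(X_t)-q(X_{t_k})|\Big\|_{L^p}\le Cn^{-1/2}. \tag{13}$$

*Step 6. Stability of the Volterra equation.* Let $Y$ be either process. Put $\lambda=n^{1/p}\eta$ for SGD and $\lambda=n^{-1/2}$ for HSGD. Set $\Delta_{\mathcal L}(t)=\mathcal L(Y_t)-\Psi_t$ and $\Delta_{\mathcal R}(t)=\mathcal R(Y_t)-\Omega_t$. By (4),
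$$\Delta_q(t)=\mathcal E_q(t)+\int_0^tK_q(t,s)\Delta_{\mathcal L}(s)\,ds,\qquad q\in\{\mathcal L,\mathcal R\}.$$
Minkowski's inequality and (10) or (12) give
$$\|\Delta_q(t)\|_{L^p}\le C\lambda+C\int_0^t\|\Delta_{\mathcal L}(s)\|_{L^p}\,ds .$$
The integrand is bounded, by the moment bounds on $V$. Gronwall's lemma yields $\|\Delta_q(t)\|_{L^p}\le C\lambda$ for $q=\mathcal L$, and the same bound for $q=\mathcal R$ follows.

Finally, $\sup_{t\in I_k}|\Delta_q(t)-\Delta_q(t_k)|$ has $L^p$ norm at most $C\lambda$. Indeed, $\Psi$ and $\Omega$ are Lipschitz, SGD is constant on $I_k$, and HSGD satisfies (13). Summing over the at most $nT+1$ intervals,
$$\mathbb E\sup_{t\le T}|\Delta_q(t)|^p\le\sum_k\mathbb E\sup_{t\in I_k}|\Delta_q(t)|^p\le Cn\lambda^p .$$
This proves both bounds in Theorem 2. ∎

## C Necessity of the corrections

In both examples $n=d$ is large, $A$ is orthogonal, $\delta=0$, $\gamma\equiv1$ and $T=1$. Then $G(z)=\widetilde G(z)=(z-1)^{-1}I$, with $|z-1|\ge\frac12$ on $\mathcal C$. Condition (b) and the off-diagonal condition of [1] hold trivially.

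Each step of SGD sets the sampled residual entry to zero and leaves the others unchanged. Index $1$ is sampled within the first $n$ steps with probability at least $1-e^{-1}$.

**Example 1 (The printed initialization condition is insufficient).** Choose $A$ with $a_1=n^{-1/2}(1,\dots,1)^T$, and take $x_0=a_1$, $b=0$ and $\mathcal R=\mathcal L$. Conditions (a) and (d) hold. The printed initialization condition also holds, because $|e_j^T\widetilde G(z)x_0|\le2n^{-1/2}$ for all $j$.

However, $r_0=e_1$, so $\mathcal L(x_k)$ jumps from $\frac12$ to $0$ when index $1$ is first sampled. The path $\mathcal L(X_t)$ is continuous. The supremum in (5) is therefore at least $\frac14$ with probability at least $1-e^{-1}$.

**Example 2 (The exponent is optimal).** Take $A=I$ and $x_0=0$. Both of the following choices satisfy Assumption 2 and the printed hypotheses.

First let $b=\frac12n^{\theta-1/2}e_1$ and $\mathcal R(x)=e_1^Tx$. The same jump argument shows that the supremum in (5) is at least $\frac14n^{\theta-1/2}$ with probability at least $1-e^{-1}$. So (5) fails for $\kappa>\frac12-\theta$. In particular, the printed inequality fails for $\varepsilon=1$.

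Next let $n$ be even and let $P$ project onto the last $n/2$ coordinates. Take
$$b=n^{-1/2}(I-P)(1,\dots,1)^T,\qquad \mathcal R(x)=\mathcal L(x)+\tfrac18n^{-\beta}\|Px\|^2 .$$
SGD keeps $Px_k=0$, so $\mathcal R-\mathcal L$ vanishes along it. Here $\Psi_t=\frac14e^{-t}$. The HSGD bound in Theorem 2, applied to the risk $\|Px\|^2$, gives $\|PX_1\|^2\to\frac14(e^{-1}-e^{-2})$ in probability. Thus $(\mathcal R-\mathcal L)(X_1)$ has order $n^{-\beta}$, and (5) fails for $\kappa>\beta$.

The obstruction in Example 1 is general. The linear risks $\mathcal R_i(x)=a_i^Tx-b_i$ are always admissible, since their Hessians vanish.

**Proposition 1 (Spreading of the residual is necessary).** *Let Assumption 1 hold and fix $\kappa\in(0,\frac12)$. Suppose that, for every $i\le n$,*
$$\Pr\Big[\sup_{t\le T}|\mathcal R_i(x_{\lfloor nt\rfloor})-\mathcal R_i(X_t)|>n^{-\kappa}\Big]\le\frac1{2n}.$$
*Then, for $n$ large, $\gamma(t)\|a_i\|^2\,|(A\bar x_t-b)(i)|\le Cn^{-\kappa}$ for all $i\le n$ and $t\le T$.*

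*Proof.* For the risk $\mathcal R_i$ we have $\Omega_t=(A\bar x_t-b)(i)$. By the hypothesis and the HSGD bound in Theorem 2, the event
$$\big\{|r_j(i)-\Omega_{t_j}|\le2n^{-\kappa}\text{ for all }j\le nT\big\}$$
has probability greater than $1-1/n$ when $n$ is large. For each $k\le nT-1$ it therefore meets the event $\{i_k=i\}$. On the intersection, (1) gives
$$r_{k+1}(i)-r_k(i)=-\gamma_k\|a_i\|^2r_k(i)-\frac{\gamma_k\delta}n\big(r_k(i)+b_i\big).$$
Both $r_k(i)$ and $r_{k+1}(i)$ equal $\Omega_{t_k}+O(n^{-\kappa})$ there. Hence $\gamma_k\|a_i\|^2|\Omega_{t_k}|\le Cn^{-\kappa}$. This is a deterministic inequality, and Lipschitz continuity extends it to all $t\le T$. ∎
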